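# RIGOR: Report Identification from Gaussian-Affine Optimal Risks, with a Sharp Threshold for Generic Finite Targets

Claude

*Autonomous unpublished manuscript*

## Abstract

How much of a representation can be read from its flow-matching losses? Optimal velocity risks order side information, but two representations can tie without carrying the same information. We find the threshold at which a tie stops being conclusive. In dimension $d\ge2$, let $k$ be the number of free precision parameters: $d$ for coordinatewise flows and $d(d+1)/2$ for all Gaussian-affine flows. Consider representations whose posteriors have at most $k$ atoms. For almost every finitely supported target, the optimal risks determine such a representation up to Blackwell equivalence and an explicit reflection of two-point posteriors. Arbitrarily small perturbations of the cosine path suffice. The number $k$ is sharp. Identification fails on an open set of targets with $k+1$ atoms. Every finite-variance target with at least $k+2$ support points has two representations that tie on the whole flow class, although their exact samplers differ in a reconstruction loss. Both directions come from one formula, which writes the risk as a Laplace transform of the Hellinger transform along the covariance map.

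## 1 Introduction

A conditional flow model regresses a velocity on a noisy state and a representation of the source (Lipman et al., 2023). Following PROVER (Anonymous, 2026), we call the representation a *report*. Each coefficient path assigns the report one number, its optimal velocity risk. We ask whether these numbers tell us what the report knows about the target.

Classical theory supplies the benchmark. Two reports are Blackwell equivalent when each can be simulated from the other. This holds exactly when their posteriors have the same law, and exactly when they have equal value in every decision problem (Blackwell, 1951; 1953). Flows offer far fewer tests, with Gaussian observations and quadratic losses only. PROVER shows that comparing all flows amounts to comparing posterior error matrices at all precisions. It leaves open how much of the report those matrices retain.

The answer depends on one count. Let $k$ be the dimension of the space of precision matrices that the flows may use. For generic finite targets, *coordinatewise or general flows identify reports that leave at most $k$ candidates for the target*, apart from a reflection of two-point posteriors. With $k+2$ candidates, information can be hidden from all these flows for every target. Anisotropy therefore changes what a loss can measure. Scalar schedules have $k=1$, and already miss information about three atoms. Coordinatewise schedules have $k=d$, and general schedules have $k=d(d+1)/2$. For PROVER's $16384$-dimensional latent, the last number is $134{,}225{,}920$.

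**A segment hides a reflection; a triangle hides nothing more.** Weights $(z,1-z)$ on two atoms give a covariance proportional to $z(1-z)$. Exchanging the weights leaves it unchanged, and no flow detects this exchange. On three noncollinear atoms, the covariance matrix determines $a=z_2z_3$, $b=z_1z_3$ and $c=z_1z_2$. It then determines all positive weights:

$$z_1=\frac{bc}{ab+bc+ca},\qquad z_2=\frac{ac}{ab+bc+ca},\qquad z_3=\frac{ab}{ab+bc+ca}.\tag{1.1}$$

For three atoms in $\mathbb R$, the covariance is a single number and cannot determine two free weights. A report is an arbitrary *mixture* of posteriors, so these observations do not yet settle identification. Our risk formula shows that the same covariance map, evaluated at complex weights, governs the mixture.

**From velocity risk to other tasks.** In the identified range, velocity risks determine the best classification accuracy for every labeling of the atoms. They also determine every expected reconstruction loss of the exact sampler. Each quantity is a uniform limit of finite linear combinations of risks and a constant.

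## 2 Identification of reports from flow risk

We first express flow risk through the Hellinger transform. Identification and its failure then become questions about one quadratic map.

| Object | Determined by | Meaning |
|---|---|---|
| $\nu_S$ | Target and report | Law of the posterior |
| $\mathsf R_S(\Lambda)$ | Posterior law and precision | Posterior error matrix |
| $\mathcal L$, $k=\dim\mathcal L$ | Flow class | Available precisions and error metrics |
| $M(z)$ | Atoms of the target | Covariance under complex weights |

Let $H\in L^2(\Omega;\mathbb R^d)$ have law $\mu$. Reports take values in standard Borel spaces, and shared context is counted as part of each report. The noise $Z\sim\mathcal N(0,I_d)$ is independent of the target and reports. We write $v^{\otimes2}=vv^\top$ and $\langle U,V\rangle=\operatorname{tr}(U^\top V)$, without conjugation.

We use PROVER's admissible paths $F=(A_t,B_t)$. They run from $(I_d,0)$ to $(0,I_d)$, are absolutely continuous with square-integrable derivatives, are $C^1$ in the interior, and have $A_t$ invertible for $t<1$. Put

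$$Q_t=A_tZ+B_tH,\quad R_t=A_t^{-1}B_t,\quad \Lambda_t=R_t^\top R_t,\quad W_t=(A_t\dot R_t)^\top(A_t\dot R_t).$$

Since $\dot Q_t=\dot A_tA_t^{-1}Q_t+A_t\dot R_tH$, the optimal risk is

$$\mathcal R_S(F):=\int_0^1\mathbb E\|\dot Q_t-\mathbb E(\dot Q_t\mid Q_t,S)\|^2dt=\int_0^1\langle W_t,\mathsf R_S(\Lambda_t)\rangle\,dt,\tag{2.1}$$

where $\mathsf R_S(\Lambda)=\mathbb E\operatorname{Cov}(H\mid S,\Lambda^{1/2}H+Z)$ (Anonymous, 2026, Section 2.1).

Let $\nu_S$ be the law of the posterior of $H$ given $S$. The report has *list size at most $\ell$* if its posterior is almost surely supported on at most $\ell$ points. Let $\mathsf R_p$ be the error matrix for target law $p$ with no report. Then $\mathsf R_S=\int\mathsf R_p\,\nu_S(dp)$. For a signed measure $\sigma$ we likewise write $\mathsf R_\sigma=\int\mathsf R_p\,\sigma(dp)$.

Let $\mathcal L$ be the space of scalar, diagonal, or all symmetric matrices. Its dimension $k$ is $1$, $d$, or $d(d+1)/2$. An *$\mathcal L$-flow* is an admissible path with $\Lambda_t,W_t\in\mathcal L$ at all interior times. Coordinatewise schedules belong to the diagonal class. The full class contains every admissible path.

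For $0<\delta\le1/4$, the *local family* $\mathfrak F_\delta(\mathcal L)$ consists of the $\mathcal L$-flows

$$A_t=(I_d+P_t^2)^{-1/2},\qquad B_t=A_tP_t,\qquad P_t=\tan(\pi t/2)I_d+E_t.\tag{2.2}$$

Here $E$ is smooth, $\mathcal L$-valued and supported in $[1/4,3/4]$, with $\sup_t(\|E_t\|_{\rm op}+\|\dot E_t\|_{\rm op})<\delta$. The choice $E=0$ is the cosine path.

### 2.1 Flow risk and the Hellinger transform

Suppose $H$ has distinct atoms $h_1,\dots,h_n$, each of positive probability. Posteriors are then points $p$ of the probability simplex. For $I\subseteq[n]$, let $\mathbb A_I$ be the space of $z\in\mathbb C^n$ that vanish outside $I$ and have $\sum_iz_i=1$. Define

$$m(z)=\sum_iz_ih_i,\qquad M(z)=\sum_iz_ih_i^{\otimes2}-m(z)^{\otimes2}=\sum_{i<j}z_iz_j(h_i-h_j)^{\otimes2}.\tag{2.3}$$

Let $\mathcal C_I\subset\mathbb A_I$ be the contour $z_i=1/|I|+\mathrm iy_i$, $i\in I$, with $y$ real and $\sum_iy_i=0$. On it, $dz$ denotes Lebesgue measure in any $|I|-1$ coordinates of $y$, divided by $(2\pi)^{|I|-1}$. The Hellinger transform of a measure $\sigma$ on the simplex is

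$$\widehat\sigma_I(z)=\int\prod_{i\in I}p_i^{z_i}\,\sigma(dp),\qquad z\in\mathcal C_I,$$

with $0^{z_i}=0$.

**Theorem 2.1 (Hellinger representation of the risk).** *For every finite signed measure $\sigma$ on the simplex and every $\Lambda\succeq0$,*

$$\mathsf R_\sigma(\Lambda)=\sum_{|I|\ge2}\int_{\mathcal C_I}M(z)\,e^{-\langle\Lambda,M(z)\rangle/2}\;\widehat\sigma_I(z)\prod_{i\in I}\Gamma(-z_i)\,dz.\tag{2.4}$$

*The integrals converge absolutely, also after any number of differentiations in $\Lambda$.*

The report enters only through its Hellinger transform. The precision and the geometry of the target enter only through $M$. The Gamma factors never vanish, so they erase nothing. Information is lost only in passing from $z$ to $M(z)$ (Section A.1).

### 2.2 Identification up to $k$ atoms

Let $\iota$ exchange the two weights of a posterior with exactly two atoms. Two reports are *reflection equivalent* if both of the following hold:

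- $\nu_a$ and $\nu_b$ agree on posteriors with at least three atoms;
- $\nu_a+\iota_\#\nu_a$ and $\nu_b+\iota_\#\nu_b$ agree on posteriors with exactly two atoms.

Point-mass posteriors incur no risk, and no condition is placed on them.

**Theorem 2.2 (Identification from velocity risks).** *Let $d\ge2$, let $\mathcal L$ be the diagonal or full class, and let $n\ge2$. For all $(h_1,\dots,h_n)$ outside the zero set of a nonzero polynomial, the following holds for every positive prior and every $\delta\in(0,1/4]$. For two reports of list size at most $k$, these statements are equivalent:*

- *(i) $\mathcal R_{S_a}(F)=\mathcal R_{S_b}(F)$ for every $F\in\mathfrak F_\delta(\mathcal L)$;*
- *(ii) the same equality holds for every admissible path;*
- *(iii) the reports are reflection equivalent.*

*If either report almost surely has no two-atom posterior, these statements are equivalent to Blackwell equivalence. The conclusions also hold for every affinely independent target in the full class, and for the one-hot target $h_i=e_i$, $n\le d$, in the diagonal class.*

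The number of atoms $n$ is arbitrary. When $n\le k$, the condition on list size is automatic and the theorem covers all reports.

Derivatives of (2.4) test the Hellinger transform against polynomials in $M(z)$. These do not exhaust the polynomials in $z$, because $M$ sends every vertex to zero. On a generic face with between $3$ and $k$ vertices, they do include *every multiple of one nonzero polynomial*. That is enough to recover the transform. Further polynomials in $M$ isolate one face from the others. On an edge, only even polynomials are available, which leaves exactly the reflection (Sections A.2–A.4).

### 2.3 Hidden ties beyond $k$ atoms

Let $\widehat H$ be a posterior draw, conditionally independent of $H$ given the report. This is the output of the exact flow sampler whenever its flow solution is unique (Anonymous, 2026, Proposition A.6).

**Theorem 2.3 (Ties that hide information).** *Let $\mathcal L$ be any of the three classes.*

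*(a) Let $H\in L^2$ have at least $k+2$ support points. There are two reports of list size at most $k+2$, with no two-atom posteriors, that have equal risk on every $\mathcal L$-flow. Yet, for some disjoint Borel sets $\mathcal B,\mathcal B'$, they give different values of*

$$\Pr(H\in\mathcal B,\ \widehat H\in\mathcal B').$$

*If $H$ has finite support, the reports can instead be chosen so that every posterior has full support.*

*(b) Let $d\ge2$, and let $\mathcal L$ be the diagonal or full class. Suppose $H$ has exactly $k+1$ atoms, lying on an ellipsoid $(x-c)^\top\Lambda_0(x-c)=r$ with $0\prec\Lambda_0\in\mathcal L$. Then two Blackwell-inequivalent reports with fully supported posteriors have equal risk on every $\mathcal L$-flow. This hypothesis holds on a nonempty open set of configurations.*

Part (a) includes every finite-variance target with a density. With $k+2$ atoms, some polynomial vector field is tangent to the level sets of the observed covariance. A divergence along this field is invisible in (2.4). With $k+1$ atoms on an ellipsoid, a Jacobian determinant plays the same role (Sections A.5–A.6).

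Together, the two theorems give an exact threshold for the diagonal and full classes in dimension $d\ge2$. For $n\ge3$, *flow risks identify all reports with fully supported posteriors, for almost every $n$-atom target, if and only if $n\le k$.*

## 3 Consequences for report choice

Throughout this section, $\mathcal L$ and the atoms are as in Theorem 2.2, and reports have list size at most $k$. Proofs are in Section A.7.

**Velocity risks determine other losses.** Let $p_S$ be the posterior given $S$. Call a continuous function $\varphi$ on the simplex *edge symmetric* if, for all $i\ne j$,

$$\varphi(te_i+(1-t)e_j)-t\varphi(e_i)-(1-t)\varphi(e_j)$$

is invariant under $t\mapsto1-t$.

**Corollary 3.1 (Linear recovery).** *Fix the prior, an edge-symmetric $\varphi$, and $\epsilon>0$. There are finitely many $F_j\in\mathfrak F_\delta(\mathcal L)$ and real constants $c_0,c_j$ such that every report of list size at most $k$ satisfies*

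$$\Big|\mathbb E\varphi(p_S)-c_0-\sum_jc_j\mathcal R_{S}(F_j)\Big|\le\epsilon.\tag{3.1}$$

*The same holds for every continuous $\varphi$ if the posteriors are also confined to a fixed compact set containing no two-atom posterior.*

The best classification accuracy for any labeling of the atoms is edge symmetric. So is $\sum_{i,j}p_ip_j\ell(h_i,h_j)$, whose mean is $\mathbb E\ell(H,\widehat H)$, for an arbitrary loss $\ell$. The last assertion covers every finite decision problem when $3\le n\le k$ and likelihood ratios are bounded by a fixed constant.

**A preference is strict or an equivalence.** Once two reports are ordered, one ordinary loss detects whether they differ.

**Corollary 3.2 (Strictness).** *Suppose $\mathcal R_{S_a}(F)\le\mathcal R_{S_b}(F)$ for every admissible path. Then either the reports are reflection equivalent, or the inequality is strict on the cosine path.*

**Identification extends to Gaussian mixtures.** The target may be continuous if the reports concern its component label.

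**Corollary 3.3 (Mixture targets).** *Let $H=h_{\mathsf J}+G$, where $G\sim\mathcal N(0,\Sigma_0)$ is independent of $(\mathsf J,S_a,S_b)$ and $\Sigma_0\in\mathcal L$. Then Theorem 2.2 holds with posteriors and list sizes referring to the label $\mathsf J$.*

## 4 Related work

PROVER (Anonymous, 2026) introduced the order studied here and characterized it by dominance of error matrices. We take its path class and risk identity. Its ternary example also uses a reflection to equate two gains. Theorem 2.2 shows that, in the stated range, reflections of two-atom posteriors are the only source of nontrivial ties. Anisotropic schedules are optimized by Liu et al. (2026), and Pan et al. (2026) use differences of optimal flow losses to measure feature information.

Posterior laws and Hellinger transforms are classical complete invariants of a finite experiment (Blackwell, 1953; Le Cam, 1986; Torgersen, 1991). The less noisy order compares channels while the prior varies freely (Makur & Polyanskiy, 2018). Here the prior is fixed, and only $k$ parameters of a Gaussian observation vary.

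The closest inverse problem is the MMSE conjecture of Guo et al. (2011). It asks whether a scalar error curve determines one input law, up to translation and reflection. Ledoux (2016) and Mansanarez et al. (2023) proved special cases. Lara Benitez (2026) gave a counterexample. That paper also identifies finitely supported laws among compactly supported ones, extending results it credits to Koide and Badalov. Our unknown is an arbitrary mixing measure over laws on known atoms. Already for three atoms on the line, Theorem 2.3 shows that this measure is not identified.

The Mellin integrals in Section A.1 are classical (Paris & Kaminski, 2001). Related exponential integrals for the logarithm are used in information theory by Merhav & Sason (2020). The ideal in Section A.4 is the conductor of a finite birational map. We use the Nullstellensatz and Nakayama's lemma (Eisenbud, 1995), and quantifier elimination over $\mathbb C$ (Marker, 2002).

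## 5 Conclusion

For generic finite targets, coordinatewise and general flows identify reports that leave at most one candidate per precision parameter, up to the two-atom reflection. With two more candidates, every target admits a tie that conceals a difference in reconstruction loss. These are statements about population Bayes risks. We prove no stability rate, and the hidden ties use reports with a continuum of values. At exactly $k+1$ atoms, we prove failure on an open set but do not classify all configurations.

## A Proofs of identification and its consequences

Let $\Pi$ be the orthogonal projection onto $\mathcal L$, extended complex linearly, and put $M^{\mathcal L}=\Pi M$. We use two elementary facts repeatedly.

First, a continuous, exponentially decaying function on $\mathbb R^r$ vanishes if all its polynomial moments vanish. Indeed, its Fourier transform is analytic in a strip and has zero Taylor series at the origin. We call this *moment uniqueness*.

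Second, for a quadratic polynomial $q(x)=x^\top Lx+\text{affine}$, equation (2.3) gives

$$\langle L,M(z)\rangle=\sum_iz_iq(h_i)-q(m(z)).\tag{A.1}$$

### A.1 The risk formula

*Proof of Theorem 2.1.* We first show that, for nonzero $w\in[0,\infty)^n$ and $i\ne j$,

$$\frac{w_iw_j}{\sum_lw_l}=\sum_{|I|\ge2}\int_{\mathcal C_I}z_iz_j\prod_{l\in I}\Gamma(-z_l)w_l^{z_l}\,dz.\tag{A.2}$$

Only sets containing $i$ and $j$ contribute on the right. Put $g_i(x)=g_j(x)=xe^{-x}$, and $g_l(x)=e^{-x}-1$ for the other indices. Expanding $e^{-sw_l}=1+g_l(sw_l)$ for those indices gives

$$\frac{w_iw_j}{\sum_lw_l}=\int_0^\infty w_iw_je^{-s\sum_lw_l}ds=\sum_{I\ni i,j}\int_0^\infty\prod_{l\in I}g_l(sw_l)\,\frac{ds}{s^2}.$$

If $w_l=0$ for some $l\in I$, the $I$ term vanishes in both this sum and (A.2). Otherwise put $a=1/|I|$ and $\phi_l(x)=e^{-ax}g_l(e^x)$. These are Schwartz functions, and the $I$ term equals

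$$\prod_{l\in I}w_l^a\int_{\mathbb R}\prod_{l\in I}\phi_l(x+\log w_l)\,dx.$$

For $0<\operatorname{Re}z<1$,

$$\int_0^\infty(e^{-x}-1)x^{-z-1}dx=\Gamma(-z),\qquad\int_0^\infty xe^{-x}x^{-z-1}dx=-z\Gamma(-z).$$

At $z=a+\mathrm iy$, these are the Fourier transforms of the $\phi_l$. The integral of a product is the normalized convolution of the Fourier transforms, evaluated at zero. This proves (A.2).

Now let $Y\sim\mathcal N(0,I_d)$ and

$$w_l=p_l\exp\big(Y^\top\Lambda^{1/2}h_l-h_l^\top\Lambda h_l/2\big).$$

Relative to the law of $Y$, the observation has density $\sum_lw_l$. Its posterior is $w/\sum_lw_l$. Hence

$$\mathsf R_p(\Lambda)=\mathbb E\sum_{i<j}\frac{w_iw_j}{\sum_lw_l}(h_i-h_j)^{\otimes2}.$$

For $z\in\mathcal C_I$, the Gaussian moment generating function gives

$$\mathbb E\prod_{l\in I}w_l^{z_l}=e^{-\langle\Lambda,M(z)\rangle/2}\prod_{l\in I}p_l^{z_l}.$$

Insert (A.2), use (2.3), and integrate over $p$.

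It remains to justify the interchanges. By Stirling's formula, the Gamma product decays exponentially on $\mathcal C_I$. Also $\mathbb E\prod_l|w_l^{z_l}|\le1$ by Hölder's inequality. Finally, for real $a\in\mathbb A_I$ and $v=\sum_ly_lh_l$,

$$\operatorname{Re}M(a+\mathrm iy)=M(a)+v^{\otimes2}.\tag{A.3}$$

This is positive semidefinite on $\mathcal C_I$, so the exponential in (2.4) has modulus at most one. Fubini's theorem and differentiation under the integral therefore apply. □

### A.2 Local flows read the error field

**Lemma A.1 (Local recovery of the field).** *Let $D$ be a continuous symmetric-matrix function on the positive definite cone. Suppose $\int_0^1\langle W_t,D(\Lambda_t)\rangle dt=0$ for every path in $\mathfrak F_\delta(\mathcal L)$. Then $\Pi D=0$ on a neighborhood of $I_d$ in $\mathcal L$.*

*Proof.* A path (2.2) has $\Lambda=P^2$ and $W=\dot PA^2\dot P$. Fix $E$, a matrix $U\in\mathcal L$, and a smooth scalar function $\chi$ supported in $[1/4,3/4]$. Replace $E_t$ by

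$$E_t+\eta\,\omega^{-1}\sin(\omega t)\chi(t)U.$$

For small fixed $\eta>0$ and large $\omega$, the path stays in the local family. The change in $P$ tends uniformly to zero. The change in $\dot P$ is $\eta\cos(\omega t)\chi U+O(1/\omega)$.

Subtract the original identity and let $\omega\to\infty$. The Riemann–Lebesgue lemma gives

$$\int\chi(t)^2\langle UA_t^2U,D(P_t^2)\rangle\,dt=0.$$

Concentrating $\chi$ at $t=1/2$ shows that the pairing vanishes at that time. Any positive definite $W\in\mathcal L$ has the form $UA^2U$, with $U=A^{-1}(AWA)^{1/2}A^{-1}\in\mathcal L$. Such $W$ span $\mathcal L$. The matrices $P_{1/2}^2=(I_d+E_{1/2})^2$ cover a neighborhood of $I_d$ in $\mathcal L$. □

### A.3 Uniqueness on resolving targets

Call distinct atoms *resolving* for $\mathcal L$ if the following two conditions hold.

- **(R1)** For each $I$ with $3\le|I|\le k$, there is a nonzero polynomial $\theta_I$ on $\mathbb A_I$ such that every polynomial multiple of $\theta_I$ is a polynomial in $M^{\mathcal L}$.
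- **(R2)** For each $J$ with $2\le|J|\le k$, each $j\notin J$ and each $i\ne j$, some polynomial vanishes on $M^{\mathcal L}(\mathbb A_J)$ but not at $\Pi[(h_i-h_j)^{\otimes2}]$.

Write $\sigma_I$ for the restriction of $\sigma$ to posteriors whose support is exactly $I$.

**Proposition A.2 (Kernel of the risk).** *Let the atoms be resolving, and let $\sigma$ be a finite signed measure on posteriors with at most $k$ atoms. Suppose $\Pi\mathsf R_\sigma=0$ near some $\Lambda_0\succ0$ in $\mathcal L$. Then*

$$\sigma_I=0\quad(|I|\ge3),\qquad\sigma_I+\iota_\#\sigma_I=0\quad(|I|=2).\tag{A.4}$$

*Conversely, (A.4) implies $\mathsf R_\sigma(\Lambda)=0$ for every $\Lambda\succeq0$.*

*Proof.* Only sets with $|I|\le k$ contribute to (2.4). Put

$$f_I(z)=e^{-\langle\Lambda_0,M(z)\rangle/2}\,\widehat\sigma_I(z)\prod_{i\in I}\Gamma(-z_i).$$

Differentiating $\Pi\mathsf R_\sigma=0$ in directions of $\mathcal L$ gives

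$$\sum_{2\le|I|\le k}\int_{\mathcal C_I}\Phi(M^{\mathcal L}(z))f_I(z)\,dz=0\tag{A.5}$$

for every polynomial $\Phi$ with $\Phi(0)=0$.

*Isolating a face.* Fix $I$ with $2\le|I|\le k$. For every $J$ in (A.5) that does not contain $I$, choose $j\in I\setminus J$ and $i\in I\setminus\{j\}$, and take a polynomial from (R2). Let $\Phi_I$ be the product of these polynomials and the trace. Then $\Phi_I(0)=0$.

Each factor is nonzero somewhere on $M^{\mathcal L}(\mathbb A_I)$. Indeed, $M(z)=(h_i-h_j)^{\otimes2}$ when $z_i+z_j=z_iz_j=1$ and the other weights vanish. Hence $\Phi_I\circ M^{\mathcal L}$ is a nonzero polynomial on $\mathbb A_I$.

If $\sigma_J=0$ for all $J\supsetneq I$, then $f_J=0$ for those $J$. In that case (A.5) gives

$$\int_{\mathcal C_I}\Phi(M^{\mathcal L})\,\Phi_I(M^{\mathcal L})\,f_I\,dz=0\qquad\text{for every polynomial }\Phi.\tag{A.6}$$

*Faces with at least three vertices.* Suppose some such face has $\sigma_I\ne0$, and take $I$ maximal. By (R1) and (A.6), all polynomial moments of $\theta_I\,\Phi_I(M^{\mathcal L})f_I$ vanish. Moment uniqueness makes this function zero. A nonzero polynomial on $\mathbb A_I$ is nonzero on a dense subset of $\mathcal C_I$, so $\widehat\sigma_I=0$.

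Fix $i_0\in I$. By maximality, $\widehat\sigma_I$ is the Fourier transform of $\prod_{i\in I}p_i^{1/|I|}\,\sigma_I(dp)$ in the coordinates $\log(p_i/p_{i_0})$. Thus $\sigma_I=0$, a contradiction.

*Edges.* Equation (A.6) now applies to each $I=\{i,j\}$. On its contour, $z_i=\frac12+\mathrm iy$, $z_j=\frac12-\mathrm iy$, and

$$M(z)=(\tfrac14+y^2)(h_i-h_j)^{\otimes2}.$$

Polynomials in $\operatorname{tr}M^{\mathcal L}$ give all even polynomials in $y$. Every factor of $\Phi_I(M^{\mathcal L})f_I$ other than $\widehat\sigma_I$ is even, and is nonzero almost everywhere. Moment uniqueness therefore shows that the even part of $\widehat\sigma_I$ vanishes. That part is the transform of $(\sigma_I+\iota_\#\sigma_I)/2$. This proves (A.4).

Conversely, under (A.4), the terms of (2.4) with $|I|\ge3$ vanish. Each edge term has an odd integrand. □

### A.4 Generic targets are resolving

Consider $s\ge2$ points $h_1,\dots,h_s\in\mathbb C^d$, and put $r=\min(d,s-1)$ and $\mathbb A=\mathbb A_{[s]}$. An *affine dependency* is a vector $y$ with $\sum_iy_i=0$ and $\sum_iy_ih_i=0$.

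Call the configuration *regular* if its first $r+1$ points are affinely independent and

$$\Pi\Big(\sum_iy_ih_i^{\otimes2}-v^{\otimes2}\Big)=0\quad\Longrightarrow\quad y=0,\ v=0,\tag{A.7}$$

for every affine dependency $y$ and every $v$ in the span of the $h_i-h_1$. A point $z^0\in\mathbb A$ is *simple* if it is the only preimage of $M^{\mathcal L}(z^0)$ and the derivative of $M^{\mathcal L}$ is injective there.

**Lemma A.3 (Regular configurations).** *For a regular configuration, $M^{\mathcal L}(\mathbb A)$ is Zariski closed. If there is also a simple point, the polynomial required in (R1) exists. Each of the following conditions defines a constructible, Euclidean open set:*

- *(a) the configuration is regular and has a simple point;*
- *(b) the configuration is regular and $\xi\notin M^{\mathcal L}(\mathbb A)$, where $\xi$ is an additional variable.*

*Proof.* Put $v=m(z)-h_1$. Let $y$ be $z$ minus the barycentric weights of $m(z)$ on the first $r+1$ points. Then $y$ is an affine dependency. The coefficients of $v$ in the basis $h_2-h_1,\dots,h_{r+1}-h_1$, together with the last $s-r-1$ entries of $y$, are affine coordinates on $\mathbb A$. They depend continuously on the configuration. In these coordinates,

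$$M^{\mathcal L}(z)=\Pi\Big(\sum_iy_ih_i^{\otimes2}-v^{\otimes2}\Big)+\text{an affine function of }v.\tag{A.8}$$

Give $v$ degree one and $y$ degree two. By (A.7), the degree-two parts in (A.8) vanish together only at the origin. By the Nullstellensatz, their ideal contains all monomials of sufficiently large degree. Replacing these parts by the entries of $M^{\mathcal L}$ leaves an error of smaller degree. By induction, the ring $\mathscr B$ of polynomials on $\mathbb A$ is a finitely generated module over $\mathscr A=\mathbb C[M^{\mathcal L}]$. Thus the map is finite, and its image is Zariski closed.

Let $z^0$ be simple, and let $\mathfrak m\subset\mathscr A$ be the ideal of functions vanishing at $z^0$. The ideal $\mathfrak m\mathscr B$ has zero set $\{z^0\}$, and its differentials span the cotangent space there. Hence $\mathscr B/\mathfrak m\mathscr B=\mathbb C$, so $\mathscr B=\mathscr A+\mathfrak m\mathscr B$. Nakayama's lemma, applied to $\mathscr B/\mathscr A$, gives $\theta\in1+\mathfrak m$ with $\theta\mathscr B\subseteq\mathscr A$. This $\theta$ is nonzero because $\theta(z^0)=1$.

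Conditions (a) and (b) are first-order statements over $\mathbb C$. They are therefore constructible, by quantifier elimination.

For openness, use compactness of $\{|v|^2+|y|=1\}$. It shows that regularity persists under small perturbations, with a uniform bound

$$\|M^{\mathcal L}(z)\|\ge c(|v|^2+|y|)-C.$$

Preimages of bounded sets are thus uniformly bounded. Taking convergent subsequences proves that (b) is open.

For (a), injectivity of the derivative at $z^0$ persists. Suppose configurations converging to the given one had second preimages $z^{(l)}\ne z^0$ of the image of $z^0$. Boundedness and simplicity would force $z^{(l)}\to z^0$. A limit point of $(z^{(l)}-z^0)/|z^{(l)}-z^0|$ would then lie in the kernel of the derivative, a contradiction. □

**Lemma A.4 (Model configurations).** *Let $d\ge2$, and let $\mathcal L$ be diagonal or full. For each $2\le s\le k$ there is a regular configuration and a vector $v_0$ with $\Pi(v_0^{\otimes2})\notin M^{\mathcal L}(\mathbb A)$. For $s\ge3$, the configuration also has a simple point.*

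*Proof. Diagonal class.* Take $h_i=e_i$ for $i\le s$. There are no nonzero dependencies, and $\Pi(v^{\otimes2})=0$ forces $v=0$. The configuration is therefore regular. The image of $\mathbb A$ has dimension at most $s-1<d$, whereas $\Pi(v^{\otimes2})$ ranges over all complex diagonal matrices. This supplies $v_0$.

For $l\le s$, the $l$th entry of $M^{\mathcal L}$ is $z_l(1-z_l)$. Let $s\ge3$ and $z^0=(1/s,\dots,1/s)$. A point with the same image has each $z_l\in\{1/s,1-1/s\}$. If $t$ coordinates take the second value, the coordinates sum to $1+t(1-2/s)$. Hence $t=0$. The derivative multiplies each coordinate by $1-2/s\ne0$, so $z^0$ is simple.

*Full class.* Let $\mathcal K=\{x\in\{0,1\}^d:\sum_lx_l\le2\}$, which has $k+1$ points. Multilinear polynomials of degree at most two interpolate arbitrary values on $\mathcal K$, because their evaluation matrix is triangular with respect to inclusion.

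Order the $k$ points of $\mathcal T=\mathcal K\setminus\{e_1\}$ starting with the affine basis $0,e_2,\dots,e_d,e_1+e_2$. Take the first $s$ points. The following quadrics vanish on $\mathcal T$:

$$q_l(x)=x_l^2-x_l\quad(1\le l\le d),\qquad q_0(x)=x_1(1-x_2-\dots-x_d).$$

Suppose a dependency $y$ satisfies $\sum_iy_ih_i^{\otimes2}=v^{\otimes2}$. Then $v_l^2=\sum_iy_iq_l(h_i)=0$ for each $l$, so $v=0$. Now $y$ annihilates all quadratic polynomials, and interpolation gives $y=0$. This proves regularity.

Take $v_0=(-\frac12,\frac12,\dots,\frac12)$, and suppose $M(z)=v_0^{\otimes2}$. Applying (A.1) to $q_l$ gives $\frac14=m_l-m_l^2$, so every $m_l=\frac12$. Applying it to $q_0$ then gives $(d-1)/4=(d-3)/4$. This is impossible.

It remains to find a simple point. If $3\le s\le d+1$, the atoms are affinely independent, so the matrices $(h_i-h_j)^{\otimes2}$, $i<j$, are linearly independent. Every $z_iz_j$ with $i\ne j$ is then a linear function of $M$. So is $z_l(1-z_l)=\sum_{j\ne l}z_lz_j$. The uniform point is simple by the diagonal argument.

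If $s>d+1$, choose $z^0$ with $m(z^0)=(1,2,\dots,2)$. By (A.1), $M(z)$ determines all $q_l(m(z))$ and $q_0(m(z))$. A point with the same image as $z^0$ thus has

$$m_1\in\{0,1\},\qquad m_l\in\{2,-1\}\quad(l\ge2),\qquad q_0(m)=3-2d\ne0.$$

The last condition forces $m_1=1$, and then $m_l=2$ for all $l\ge2$. The mean and covariance determine all moments of degree at most two, so interpolation gives $z=z^0$.

Similarly, a tangent vector $\dot z$ in the kernel of the derivative satisfies $(2m_l-1)\dot m_l=0$ for all $l$. Hence $\dot m=0$, and $\dot z$ annihilates all quadratic polynomials. Thus $\dot z=0$. □

*Proof of Theorem 2.2.* A constructible set containing a nonempty Euclidean open set is Zariski dense. It therefore contains the complement of a hypersurface.

For each $I$ in (R1), Lemmas A.3(a) and A.4 provide such a set. For each $(J,i,j)$ in (R2), place the model configuration on $J$ and take $h_j=h_i+v_0$. Lemma A.3(b) again provides such a set. On it, closedness of the image supplies the separating polynomial. There are finitely many conditions. Hence the atoms are distinct and resolving outside the zero set of one nonzero polynomial.

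The two explicit cases are also resolving. For one-hot atoms in the diagonal class, Lemmas A.3 and A.4 give (R1), and the $j$th diagonal entry gives (R2). For affinely independent atoms in the full class, each $z_iz_j$ with $i\ne j$ is a linear function of $M$. This function gives (R2). The algebra $\mathbb C[M]$ contains the one-hot algebra on each face, which gives (R1).

Put $\sigma=\nu_a-\nu_b$. Lemma A.1 and Proposition A.2 show that (i) implies (iii). The converse in Proposition A.2, with (2.1), shows that (iii) implies (ii). Clearly (ii) implies (i).

Finally, suppose one report has no two-atom posteriors. Under (iii), neither does the other. The posterior laws then agree away from the vertices, and their common mean $\mu$ fixes the vertex masses. Equality of posterior laws is Blackwell equivalence. □

### A.5 Construction of hidden ties

Work on $N\ge3$ atoms. Use $z'=(z_1,\dots,z_{N-1})$ as coordinates on $\mathbb A_{[N]}$, and write $\mathcal C=\mathcal C_{[N]}$. Call an entire function $f$ on $\mathbb A_{[N]}$ *rapid* if it is real at real points and

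$$|f(a+\mathrm iy)|\le Ce^{-c|y|^2}$$

uniformly for real $a$ in each compact set.

**Lemma A.5 (Synthesis of posterior laws).** *For each rapid $f$, there is a finite real signed measure $\sigma$, with a density on the open simplex, such that $\int p\,\sigma(dp)=0$ and*

$$\mathsf R_\sigma(\Lambda)=\int_{\mathcal C}Me^{-\langle\Lambda,M\rangle/2}f\,dz,\qquad\int p_ip_j\,\sigma(dp)=\int_{\mathcal C}z_iz_jf\,dz\quad(i\ne j).\tag{A.9}$$

*If $f\ne0$, then $\sigma\ne0$.*

*Proof.* Put $u(z)=f(z)/\prod_i\Gamma(-z_i)$. This function is rapid, since $1/\Gamma$ is entire and grows at most exponentially in vertical strips. It vanishes whenever some $z_i=0$. Define

$$\rho(x)=(2\pi)^{1-N}\int_{\mathbb R^{N-1}}u(a+\mathrm iy)\,e^{-(a'+\mathrm iy')\cdot x}\,dy'.$$

By Cauchy's theorem, $\rho$ does not depend on $a$. It therefore decays faster than every exponential. It is real, and Fourier inversion gives $\int\rho(x)e^{z'\cdot x}dx=u(z)$ for every $z$.

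Parametrize the open simplex by $x_i=\log(p_i/p_N)$, and let $\sigma$ be the image of $\rho(x)\,dx/p_N$. This measure is finite because $1/p_N=1+\sum_ie^{x_i}$. Since $\prod_ip_i^{z_i}=p_Ne^{z'\cdot x}$,

$$\int\prod_ip_i^{z_i}\,\sigma(dp)=u(z)\qquad(z\in\mathbb A_{[N]}).$$

Taking $z=e_i$ gives $\int p_i\,d\sigma=0$. Taking $z\in\mathcal C_I$ gives $\widehat\sigma_I=0$ for every proper $I$. Now (2.4), and (A.2) with $w=p$, give (A.9). □

*Proof of Theorem 2.3(a).*

*A tie on fixed atoms.* Let $N\ge k+2$, and fix distinct $h_1,\dots,h_N$. The Jacobian matrix of $M^{\mathcal L}$ has $k$ rows and $N-1>k$ columns. Cramer's rule gives a nonzero real polynomial vector field $X$ with $XM^{\mathcal L}=0$.

Some pair $i\ne j$ has $X(z_iz_j)\ne0$. Otherwise $X$ would annihilate every $z_i^2=(z_iz_j)(z_iz_l)/(z_jz_l)$, and hence every coordinate. By moment uniqueness, there is a monomial $(z')^\alpha$ such that

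$$g=(z')^\alpha\exp\Big(\sum_{l<N}z_l^2\Big)\quad\text{satisfies}\quad\int_{\mathcal C}g\,X(z_iz_j)\,dz\ne0.$$

The function $f=\operatorname{div}(gX)$ is rapid. Integration by parts gives

$$\int_{\mathcal C}f\psi\,dz=-\int_{\mathcal C}g\,X\psi\,dz$$

for entire $\psi$ that, with its first derivatives, grows polynomially on $\mathcal C$. Apply this to the entries of $M^{\mathcal L}e^{-\langle\Lambda,M\rangle/2}$, where $0\preceq\Lambda\in\mathcal L$, and then to $z_iz_j$. Lemma A.5 yields a measure $\sigma_h$ with

$$\int p\,d\sigma_h=0,\qquad\Pi\mathsf R_{\sigma_h}(\Lambda)=0\quad(0\preceq\Lambda\in\mathcal L),\qquad\int p_ip_j\,d\sigma_h\ne0.\tag{A.10}$$

These choices can be made measurably in $h$. There are finitely many Borel cases, according to which minors vanish identically in $z$. In each case, the coefficients of $X$ are polynomials in $h$. Choose $(i,j)$ and $\alpha$ first in a fixed enumeration. The density of $\sigma_h$ is then jointly Borel in $h$ and $p$.

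*Embedding in the target.* Take $N=k+2$ and disjoint Borel sets $\mathcal B_1,\dots,\mathcal B_N$ of positive $\mu$-measure. Let $\kappa$ be the product of the conditional laws $\mu(\cdot\mid\mathcal B_l)$. Fix a pair $(i,j)$ that is selected with positive $\kappa$-probability.

Where that pair is selected, rescale $\sigma_h$ so that $|\sigma_h|$ has mass one and $\int p_ip_j\,d\sigma_h>0$. Elsewhere put $\sigma_h=0$. By (A.10), the Jordan parts $\sigma_h^\pm$ have the same first moment $b(h)$, with $0\le b_l(h)\le1/2$. With $\epsilon=\min_l\mu(\mathcal B_l)$, it follows that

$$\mu':=\mu-\epsilon\int\sum_lb_l(h)\delta_{h_l}\,\kappa(dh)\ \ge\ \mu/2.$$

Write $p_h=\sum_lp_l\delta_{h_l}$, and define two measures on posteriors:

$$\nu_\pm=\epsilon\iint\delta_{p_h}\,\sigma_h^\pm(dp)\,\kappa(dh)+\int\delta_{\delta_x}\,\mu'(dx).\tag{A.11}$$

Both have barycenter $\mu$, and hence mass one. Each is the posterior law of a report: draw a posterior from $\nu_\pm$, draw $H$ from that posterior, and report the posterior. Every posterior has $N$ atoms or one.

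By (A.10) and (2.1), the two reports tie on every $\mathcal L$-flow. Their values of $\Pr(H\in\mathcal B_i,\widehat H\in\mathcal B_j)$ differ by

$$\epsilon\iint p_ip_j\,\sigma_h(dp)\,\kappa(dh)>0.$$

For a finite target, we may instead take $N=n$ and singleton sets $\mathcal B_l$. Replace the last term of (A.11) by one atom of the same mass, placed at the normalization of $\mu'$. All posteriors then have full support. □

### A.6 One atom beyond the threshold

*Proof of Theorem 2.3(b).* Here $N=k+1\ge3$. Choose a real basis $L_1=\Lambda_0,L_2,\dots,L_k$ of $\mathcal L$, and put $M_l=\langle L_l,M\rangle$. Let $\mathcal J$ be the Jacobian determinant of $(M_1,\dots,M_k)$ in $z'$. If $\mathcal J$ vanishes identically, the vector field $X$ exists and Section A.5 applies. Assume that it does not.

Write $z=a+\mathrm iy$ and $v=\sum_iy_ih_i$, with $a$ in a compact set. By (A.1),

$$M_1=r-(m-c)^\top\Lambda_0(m-c).$$

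Together with (2.3) and (A.3), this gives

$$\operatorname{Re}M_l=v^\top L_lv+O(1),\qquad\operatorname{Im}M_1=O(|v|),\qquad\operatorname{Im}M_l=\sum_iy_ih_i^\top L_lh_i+O(|v|).$$

No nonzero $y$ can have both $v=0$ and $\sum_iy_ih_i^\top L_lh_i=0$ for all $l\ge2$. For such a $y$, all of $M_1,\dots,M_k$ would be constant in direction $y$, making $\mathcal J$ zero. Therefore

$$|y|^2\le C\Big(|v|^2+\sum_{l\ge2}(\operatorname{Im}M_l)^2\Big).\tag{A.12}$$

Define

$$\mathcal G(\xi)=\exp\Big(-K\xi_1^2+\sum_{l\ge2}\xi_l^2\Big).$$

For $s\ge0$, we have $(\operatorname{Re}M_1+s)^2\ge\gamma(|v|^4+s^2)-C$, where $\gamma>0$ depends only on $\Lambda_0$. Also $(\operatorname{Re}M_l)^2\le2\|L_l\|_{\rm op}^2|v|^4+C$. Fix $K$ with $K\gamma>2\sum_{l\ge2}\|L_l\|_{\rm op}^2$. This choice does not depend on the compact set. By (A.12), for some $\gamma'>0$,

$$|\mathcal G(M_1+s,M_2,\dots,M_k)|\le Ce^{-\gamma'(|y|^2+s^2)}\qquad(s\ge0).\tag{A.13}$$

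In particular, $f=\mathcal J\,\mathcal G(M_1,\dots,M_k)$ is rapid and nonzero.

Fix $W\in\mathcal L$ and $0\preceq\Lambda\in\mathcal L$. Write $\langle W,M\rangle e^{-\langle\Lambda,M\rangle/2}=\psi(M_1,\dots,M_k)$, where $\psi$ is a linear form times the exponential of a linear form. The entire function

$$\mathcal U(\xi)=-\int_0^\infty(\mathcal G\psi)(\xi_1+s,\xi_2,\dots,\xi_k)\,ds$$

satisfies $\partial_1\mathcal U=\mathcal G\psi$. On $\mathcal C$, the shifted factor $\psi$ is bounded by a polynomial in $|y|$ times $e^{Cs}$. By (A.13), $\mathcal U(M_1,\dots,M_k)$ therefore has Gaussian decay there. Moreover,

$$f\psi\;dz_1\wedge\dots\wedge dz_k=d\big(\mathcal U\;dM_2\wedge\dots\wedge dM_k\big).$$

Stokes' theorem on expanding boxes gives $\int_{\mathcal C}f\psi\,dz=0$.

Lemma A.5 now supplies a nonzero $\sigma$ with zero first moment and $\Pi\mathsf R_\sigma(\Lambda)=0$ for all $0\preceq\Lambda\in\mathcal L$. The finite-target form of (A.11) turns it into two distinct posterior laws that tie on every $\mathcal L$-flow.

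It remains to exhibit an open set of configurations. In the diagonal class, any $d+1$ affinely independent points lie on a sphere. In the full class, the $k+1$ points of $\mathcal K$ lie on $\sum_l(x_l^2-x_l)=0$. After a small perturbation of the points, interpolation gives a small multilinear quadratic correction that makes this polynomial vanish on them again. Its quadratic part remains positive definite. □

### A.7 Recovery, strictness and mixtures

*Proof of Corollary 3.1.* Let $\mathcal D$ be the compact set of posteriors with at most $k$ atoms. For a local flow $F$, put

$$r_F(p)=\int_0^1\langle W_t,\mathsf R_p(\Lambda_t)\rangle\,dt.$$

The integrand is continuous in $p$. It is bounded by the mean squared velocity, which is uniformly bounded. Hence $r_F$ is continuous, and $\mathcal R_S(F)=\mathbb Er_F(p_S)$.

Suppose a finite signed measure $\sigma$ on $\mathcal D$ annihilates every $r_F$ and every coordinate $p_i$. Lemma A.1 and Proposition A.2 give (A.4). The function $\varphi(p)-\sum_ip_i\varphi(e_i)$ vanishes at the vertices and is symmetric on each edge. It follows that $\sigma$ annihilates $\varphi$.

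By the Hahn–Banach and Riesz theorems, $\varphi$ is a uniform limit on $\mathcal D$ of linear combinations of the $r_F$ and the $p_i$. Taking expectations proves (3.1), since each $\mathbb E(p_S)_i$ is fixed by the prior.

For the last assertion, work on the intersection of $\mathcal D$ with the given compact set. There (A.4) forces $\sigma$ onto the vertices, and annihilation of the coordinates gives $\sigma=0$. □

*Proof of Corollary 3.2.* Put $\sigma=\nu_b-\nu_a$. Theorem 2.1 of PROVER states that risk dominance on all admissible paths is equivalent to $\mathsf R_\sigma(\Lambda)\succeq0$ for all $\Lambda\succ0$. On the cosine path, $W_t$ is a positive multiple of $I_d$, and $\Lambda_t$ runs through all positive multiples of $I_d$. A tie on that path therefore gives $\mathsf R_\sigma(\lambda I_d)=0$ for every $\lambda>0$.

Let $\Psi(\Lambda)$ be the right side of (2.4) with the factor $M(z)$ omitted. It is real by conjugation symmetry, and $\nabla\Psi=-\mathsf R_\sigma/2$. Thus $\Psi$ is nonincreasing in the Loewner order and constant on the ray $\lambda I_d$. Every positive definite matrix lies between two points of this ray. Hence $\Psi$ is constant and $\mathsf R_\sigma=0$. Proposition A.2 gives reflection equivalence. □

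*Proof of Corollary 3.3.* For $\Lambda\succ0$, the observation is equivalent to $Y=h_{\mathsf J}+G+\Lambda^{-1/2}Z$. This observes $h_{\mathsf J}$ at precision $\Lambda'=(\Sigma_0+\Lambda^{-1})^{-1}$. With $T=\Lambda^{-1}\Lambda'$, Gaussian regression gives

$$\mathbb E(H\mid\mathsf J,S,Y)=Y-T(Y-h_{\mathsf J}).$$

The corresponding conditional covariance does not depend on the report. By the law of total covariance, the difference of the two error matrices for $H$ is

$$T\,\mathsf R_\sigma(\Lambda')\,T^\top,$$

where $\sigma$ is the difference of the label posterior laws.

The matrix $T$ is invertible, and it is diagonal in the diagonal class. The map $\Lambda\mapsto\Lambda'$ is open on the positive definite part of $\mathcal L$. Lemma A.1 and Proposition A.2 therefore show that (i) implies (iii).

Conversely, (iii) makes the displayed difference vanish for all $\Lambda\succ0$. The error matrices are continuous on the positive semidefinite cone (Anonymous, 2026, Lemma A.1), so their difference also vanishes at singular precisions. This gives (ii). The remaining assertions follow as in Theorem 2.2. □
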